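\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cmin}{c_{\min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\begin{document}
\title{Minimax Regret for Stochastic Shortest Path\\ with Branching and Unbounded Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online learning in stochastic shortest path problems with branching, where an action replaces a task by a random number of subtasks that must all be completed. Costs and numbers of subtasks may be unbounded, and a bad policy may make the work grow exponentially. We give an index policy, Ratio Lower Confidence Bound (RLCB), that is told nothing about the scale of the problem. With $S$ task types and $A$ actions, its expected regret over $K$ episodes is $\widetilde O(B\sqrt{mHSAK}+mBHSA)$. Here $B$ bounds the optimal values and the size-biased cost of a step, $H$ is the ratio of $B$ to the smallest mean cost, and $m$ bounds the size-biased number of subtasks. We show that both terms are necessary up to logarithmic factors when $m\ge2$ and $K\ge8mH$.
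\end{abstract}

\section{Introduction}

Many computations advance by replacing a task with subtasks. A tactic turns a proof goal into subgoals, a branching rule splits an integer program into smaller ones \cite{scavuzzo}, and a recursive procedure issues further calls. An agent that chooses how each task is treated pays for the whole tree that its choices produce. When the effects of the choices are random, this is a branching Markov decision process \cite{pliska,hahn21}. If no task has more than one subtask, the model is the stochastic shortest path (SSP) problem. We ask how much an agent must overpay when it has to learn the effects of its choices while working.

For SSP the leading term of the answer is known. With $S$ states, $A$ actions, $K$ episodes, costs in $[0,1]$ and optimal values at most $B$, Rosenberg et al.\ \cite{rosenberg} proved a regret lower bound of order $B\sqrt{SAK}$. Cohen et al.\ \cite{cohen} and Tarbouriech et al.\ \cite{tarbouriech} matched it up to logarithms. The bound of \cite{tarbouriech} has an additive term $BS^2A$ if $B$ is known and $B^3S^3A$ if it is not. Much less is known with branching. Hahn et al.\ \cite{hahn21} proved that Q-learning converges, without a rate. They later gave a PAC guarantee for the closely related single-exit recursive processes, assuming that every strategy terminates in bounded expected time \cite{hahn22}. Du and Chen \cite{du} obtained near-optimal regret for a reward version with a known finite depth, in which every action has at most one subtask on average. These finite-sample results exclude the main hazard of branching, which is that a wrong policy can make the number of open tasks grow exponentially. We know of no regret bound for the general model.

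This paper determines the minimax regret of the general model up to logarithmic factors, including its additive term, which is linear in $S$. Only one policy is required to terminate, and the costs and numbers of subtasks need only two moments. For unit costs and at most two subtasks per task, the rate is
\[
\sqrt{B^3SAK}+B^2SA\qquad (K\ge16B).
\]
Branching thus makes a polynomial dependence on the size of the optimal tree unavoidable. It also makes the order of the work part of the learning problem: every breadth-first learner has regret exponential in $S$.

The policy, which we call \emph{Ratio Lower Confidence Bound} (RLCB), and its analysis have three components. The first is a confidence index that is proportional to the scale of the data. Jouini and Moy \cite{jouini} used such an index for bandits with exponential rewards. We need one for arbitrary nonnegative data, and take the empirical likelihood bound in its dual form \cite{honda}. The second is a rule that selects the next task by the ratio of a capped queue length to an estimated value. Its analysis treats queue lengths as dual variables, as in network control \cite{neely}, and uses the tracking bound for gradient descent \cite{zinkevich}. The third is a union bound over the level sets of the value estimates. These sets are nested in time, which saves the factor $S$ that is usually lost when the estimates depend on the data. Related counting arguments appear in Zhang et al.\ \cite{zhang}, for layered processes, and in Shah et al.\ \cite{shah}, for monotone matrices.

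Section~\ref{sec:model} describes the model and Section~\ref{sec:policy} the policy. Section~\ref{sec:analysis} states the upper and lower bounds and derives the upper bound from five lemmas. Section~\ref{sec:conclusion} concludes. The remaining proofs are in the Appendix.

\section{Shortest Path Problems with Branching}
\label{sec:model}

There is a set $\cS$ of $S$ task types, and there are $A$ actions. Each pair $p=(s,a)$ has an unknown distribution of outcomes $(c,Z)\in[0,\infty)\times\{0,1,2,\dots\}^{\cS}$. Here $c$ is a cost and $Z(s')$ is a number of subtasks of type $s'$. They may be dependent. For a vector $z$ and a set $D\subseteq\cS$ we write $z(D)=\sum_{s\in D}z(s)$ and $|z|=z(\cS)$. Under the distribution of $p$, let
\[
\bar c_p=\E c,\qquad M_p=\E Z,\qquad \nu_p=\E|Z|^2 .
\]

An episode starts with a pool that holds one task of type $s_0$. At step $t$ the learner picks a type $s_t$ present in the pool and an action $a_t$. It observes a fresh outcome $(c_t,Z_t)$ of the pair $p_t=(s_t,a_t)$ and pays $c_t$. The pool changes by
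\[
g_t=Z_t-e_{s_t},
\]
where $e_s$ is the unit vector of type $s$. The episode ends when the pool is empty. Steps are numbered consecutively through $K$ episodes, and $\tau\le\infty$ is their total number.

A stationary policy $\pi$ assigns an action to each type. Let $\bar c_\pi$ and $M_\pi$ collect the corresponding mean costs and rows $M_p$. The vector of its expected total costs is $V^\pi=\sum_{k\ge0}M_\pi^k\bar c_\pi$.

\begin{assumption}\label{ass}
There are numbers $\cmin>0$, $B$ and $m\ge1$ such that some stationary policy has $V^\pi\le B$ in every coordinate, and every pair $p$ satisfies
\begin{equation}\label{eq:moments}
\E c^2\le B\,\bar c_p,\qquad \E|Z|^2\le m\,\E|Z|
\end{equation}
and $\bar c_p\ge\cmin$. We put $H=B/\cmin\ge1$.
\end{assumption}

Condition \eqref{eq:moments} holds if $c\le B$ and $|Z|\le m$. It also covers exponential costs and Poisson or geometric numbers of subtasks. By Jensen's inequality it implies $\bar c_p\le B$ and $|M_p|\le m$. The number $H$ bounds the expected number of tasks in an optimal tree.

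If $V^\pi$ is finite and $\pi'$ is greedy for it, then $V^{\pi'}\le\bar c_{\pi'}+M_{\pi'}V^\pi\le V^\pi$. There are finitely many stationary policies, so repeated improvement ends at a value $V^*\le B$ with
\begin{equation}\label{eq:bellman}
V^*(s)=\min_a\{\bar c_{s,a}+M_{s,a}\cdot V^*\}.
\end{equation}
Lemma~\ref{lem:gaps} below shows that no strategy does better. The expected regret is
\[
R_K=\E\sum_{t\le\tau}c_t-KV^*(s_0).
\]
We write $\bar g_t=M_{p_t}-e_{s_t}$ for the conditional mean of $g_t$. The \emph{gap} of step $t$ is $\gamma_t=\bar c_{p_t}+\bar g_t\cdot V^*\ge0$.

\section{The Ratio Lower Confidence Bound Policy}
\label{sec:policy}

For $x\in[0,\infty)^n$ and $\iota>0$, define
\begin{equation}\label{eq:F}
F_\iota(x)=\sup_{\theta>0}\Big\{e^{-\iota/n}\prod_{i=1}^n(x_i+\theta)^{1/n}-\theta\Big\}.
\end{equation}
This is a lower confidence bound for the mean of any nonnegative distribution (Lemma~\ref{lem:index}). It involves no bound on the data, and $F_\iota(rx)=rF_\iota(x)$ for $r>0$.

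Time is divided into phases. Phase $j\ge1$ consists of the steps $2^{j-1}\le t<2^j$ and uses $\iota_j=\ln(SA)+4j$. Let $(c_{p,i},Z_{p,i})$ be the $i$-th outcome of pair $p$, counted from step~1. Let $n_t(p)$ be the largest power of two not exceeding the number of uses of $p$ before step $t$, or $0$ if there are none. The policy keeps a vector $V_t$ of value estimates. At a step $t$ of phase $j$, the index of $p$ is
\[
I_t(p)=F_{\iota_j}\big((c_{p,i}+Z_{p,i}\cdot V_t)_{i\le n_t(p)}\big),
\]
and $I_t(p)=0$ if $n_t(p)=0$. The policy also keeps a vector $q_t$ of counters, each capped at
\[
\kappa_t=\sqrt{\Theta_t/S},\qquad\text{where}\quad \Theta_t=1+\sum_{i<t}(1+|Z_i|^2).
\]

RLCB starts from $V_1=q_1=0$ and acts as follows at step $t$. Ties are broken in a fixed order.
\begin{enumerate}
\item \emph{Task.} If $q_t\ne0$, let $s_t$ maximize $q_t(s)/V_t(s)$ over the types with $q_t(s)>0$. A zero denominator gives an infinite ratio. If $q_t=0$, let $s_t$ be any type in the pool.
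\item \emph{Action.} Let $a_t$ minimize $I_t(s_t,a)$, and execute $p_t=(s_t,a_t)$.
\item \emph{Values.} Put $\delta_t=(I_t(p_t)-V_t(s_t))_+$ and $V_{t+1}=V_t+\delta_te_{s_t}$. If step $t+1$ begins a new phase, put $V_{t+1}=0$ instead.
\item \emph{Counters.} Obtain $q_{t+1}$ by clipping each coordinate of $q_t+g_t$ to $[0,\kappa_{t+1}]$.
\end{enumerate}
By induction, $q_t(s)$ never exceeds the number of tasks of type $s$ in the pool, so the first rule is feasible. The policy takes none of $B,H,m,\cmin,K$ as input. It does no planning: as in \cite{efroni}, each step updates one value, here by solving $A$ concave problems in one variable.

\section{Analysis of the RLCB Policy}
\label{sec:analysis}

Throughout, $C,C_1,C_2,\dots$ denote positive absolute constants. The value of $C$ may change from one occurrence to the next.

\subsection{Minimax optimality of RLCB}

\begin{theorem}[Regret of RLCB]\label{thm:upper}
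Under Assumption~\ref{ass}, for every $K\ge1$, RLCB has $\E\tau<\infty$ and
\[
R_K\le C\big(B\sqrt{mHSAK}\,L^{5/2}+mBHSA\,L^5\big),\qquad L=\ln(2mHSAK).
\]
\end{theorem}

\begin{theorem}[Lower bound. Proof in \ref{app:lower}]\label{thm:lower}
Let $m\ge2$ be an integer and let $d=\lfloor\log_2(S+1)\rfloor$. Suppose that $A\ge2$, $SA\ge32$, $H\ge8d$ and $K\ge8mH$. For every $B>0$ and every learner, which may be randomized and may know all these numbers, some problem satisfying Assumption~\ref{ass} has
\[
R_K\ge\frac1C\Big(B\sqrt{\frac{mHSAK}{d}}+\frac{mBHSA}{d}\Big).
\]
In this problem every cost equals $B/H$ and $|Z|\le m$.
\end{theorem}

The lower bound on the mean costs can be removed by the usual perturbation \cite{rosenberg}, provided that the perturbation is tuned.

\begin{corollary}[Costs that may vanish. Proof in \ref{app:cor}]\label{cor}
Assume only \eqref{eq:moments}. Let $\pi$ be a stationary policy whose expected cost is at most $B$, and whose expected number of tasks is at most $H$, from every type. Run RLCB on the costs $c_t+\eta$, where $\eta=\min\{B/H,\,B\sqrt{mSA/(HK)}\}$. Then
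\[
\E\sum_{t\le\tau}c_t-KV^\pi(s_0)\le C\big(B\sqrt{mHSAK}+mBHSA\big)L^5 .
\]
\end{corollary}

The optimal policies of the problems in Theorem~\ref{thm:lower} meet these conditions, so this bound is also tight up to logarithms. The next result shows that the choice of task cannot be left arbitrary. Call a learner \emph{breadth-first} if it always executes a pending task of least depth in the current tree.

\begin{proposition}[The order matters. Proof in \ref{app:bfs}]\label{prop:bfs}
Let $S\ge5$ and $A=2$. For every breadth-first learner and every $K\ge1$, some deterministic problem with unit costs, $m=2$ and $B=H=11$ has $R_K\ge2^{\lfloor(S-1)/4\rfloor}-2$.
\end{proposition}

Five lemmas lead to Theorem~\ref{thm:upper}. Lemma~\ref{lem:gaps} reduces the regret to a sum of gaps, and Lemma~\ref{lem:fail} shows that misleading samples are rare. Each gap is then split in two. Lemma~\ref{lem:counters} bounds one part, and Lemmas~\ref{lem:levels} and~\ref{lem:remainder} bound the other.

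\subsection{Failure events and decomposition of the regret}

\begin{lemma}[Regret and gaps. Proof in \ref{app:gaps}]\label{lem:gaps}
For every learner and every stopping time $T\le\tau$ with $\E T<\infty$,
\[
\cmin\E T\le\E\sum_{t\le T}c_t\le KV^*(s_0)+\E\sum_{t\le T}\gamma_t .
\]
If $\E\tau<\infty$, then $R_K=\E\sum_{t\le\tau}\gamma_t$. Otherwise $R_K=\infty$.
\end{lemma}

We may suppose that the i.i.d.\ sequences $(c_{p,i},Z_{p,i})_{i\ge1}$ are drawn in advance, independently for each pair. Let $\hat c_{p,n}$ and $\hat M_{p,n}$ be the means of their first $n$ terms. The positive sample sizes that phase $j$ can use lie in $\mathcal N_j=\{1,2,4,\dots,2^{j-1}\}$. A \emph{chain} is a family $(D_p)_p$ of subsets of $\cS$, one for each pair, in which any two sets are comparable by inclusion.

\begin{definition}[Failure by excess]
Phase $j$ fails by excess if, for some pair $p$ and some $n\in\mathcal N_j$,
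\[
F_{\iota_j}\big((c_{p,i}+Z_{p,i}\cdot V^*)_{i\le n}\big)>\bar c_p+M_p\cdot V^* .
\]
\end{definition}

\begin{definition}[Failure by shortfall]
Phase $j$ fails by shortfall if, for some $n\in\mathcal N_j$, some pair violates \eqref{eq:cost} or \eqref{eq:floor}, or some chain violates \eqref{eq:chain}:
\begin{align}
\bar c_p-\hat c_{p,n}&\le B\sqrt{2\iota_j/n},\label{eq:cost}\\
F_{\iota_j}\big((c_{p,i})_{i\le n}\big)&\ge\cmin/8\qquad\text{if }n\ge24H\iota_j,\label{eq:floor}\\
\sum_p(M_p-\hat M_{p,n})(D_p)&\le\Big(\frac{6SA\iota_j}{n}\sum_{p:D_p\ne\emptyset}\nu_p\Big)^{1/2}.\label{eq:chain}
\end{align}
A phase that fails in neither way is \emph{good}.
\end{definition}

\begin{lemma}[Probability of failure. Proof in \ref{app:fail}]\label{lem:fail}
Phase $j$ fails with probability at most $4^{-j}$. In a good phase, $V_t\le V^*$ at every step, and the increments $\delta_t$ of the phase sum to at most $SB$.
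\end{lemma}

Define two vectors in $[0,1]^{\cS}$, the normalized error and the normalized counters:
\[
u_t=(V^*-V_t)_+/B,\qquad y_t=q_t/\kappa_t .
\]
Define the remainder $\rho_t$ by
\begin{equation}\label{eq:split}
\gamma_t=B\,\bar g_t\cdot(u_t-y_t)+\rho_t .
\end{equation}
Without branching, $\sum_tg_t\cdot u_t$ nearly telescopes, because a task is executed as soon as it is created. With branching, many tasks can be created while their type looks cheap and executed after the estimate has been corrected. The counters track this effect. The ratio rule then keeps $\bar g_t\cdot y_t$ small.

\begin{lemma}[Counters. Proof in \ref{app:counters}]\label{lem:counters}
For every step $T$, lying in phase $J$,
\[
\sum_{t\le T}g_t\cdot(u_t-y_t)\le(2J+2)\sqrt{S\Theta_{T+1}} .
\]
\end{lemma}

Write $n_t=n_t(p_t)$. For $x\ge0$, and for steps with $n_t\ge1$, define
\[
D_t(x)=\{s:V_t(s)>x\},\qquad \xi_t(x)=(M_{p_t}-\hat M_{p_t,n_t})(D_t(x)).
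\]

\begin{lemma}[Level sets. Proof in \ref{app:levels}]\label{lem:levels}
Let $\mathcal T$ be a set of steps of a good phase $j$, all with $n_t\ge1$. For every $x\ge0$,
\[
\sum_{t\in\mathcal T}\xi_t(x)_+\le\Big(6SAj\iota_j\sum_{t\in\mathcal T}\nu_{p_t}\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Remainder. Proof in \ref{app:remainder}]\label{lem:remainder}
At every step, $\rho_t\le3mB$. Let $T$ be a step of phase $J$, and put $W=\sum_{t\le T}(c_t+B|Z_t|)^2$. The sum of $\rho_t$ over the steps $t\le T$ that lie in good phases is at most
\[
160\,mBHSA\,J\iota_J+J\sqrt{SA\iota_J}\,\Big[2\sqrt{2W}+B\sqrt{2T}+B\big(2+\ln(8H)\big)\Big(6\sum_{t\le T}\nu_{p_t}\Big)^{1/2}\Big].
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Let $T$ be a stopping time with $1\le T\le\tau$ and $\E T<\infty$, and let $J$ be its phase. Put
\[
\mathcal V=\E\sum_{t\le T}(1+\nu_{p_t}),\qquad \ell=\ln(8HSA\,\E T)\ge2 .
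\]
The event $\{t\le T\}$ and the quantities $p_t,u_t,y_t$ are determined before the outcome of step $t$. Hence
\[
\E\sum_{t\le T}\bar g_t\cdot(u_t-y_t)=\E\sum_{t\le T}g_t\cdot(u_t-y_t),\qquad
\E\Theta_{T+1}\le2\mathcal V,\qquad \E W\le2B^2\mathcal V .
\]
We have $J\le\iota_J\le6\ln(8SAT)$. Since $\ln^3$ is concave on $[8,\infty)$, this gives $\E\iota_J^3\le(6\ell)^3$. By Lemmas~\ref{lem:fail} and~\ref{lem:remainder}, the failed phases contribute at most $\sum_j3mB\,2^{j-1}4^{-j}\le2mB$ to $\E\sum_{t\le T}\rho_t$. We sum \eqref{eq:split}, apply Lemmas~\ref{lem:counters} and~\ref{lem:remainder}, and use the Cauchy--Schwarz inequality. The result is
\begin{equation}\label{eq:stopped}
\E\sum_{t\le T}\gamma_t\le C\big(B\sqrt{SA\mathcal V}\,\ell^{5/2}+mBHSA\,\ell^2\big).
\end{equation}

First take $T=\min\{\tau,N\}$ for an integer $N$. As $\mathcal V\le(1+m^2)\E T$, the right side of \eqref{eq:stopped} is bounded by a sublinear function of $\E T$ that does not depend on $N$. Lemma~\ref{lem:gaps} then bounds $\E T$ uniformly in $N$. Thus $\bar\tau=\E\tau$ is finite.

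Now take $T=\tau$. Every subtask is executed, so $\sum_{t\le\tau}|Z_t|=\tau-K$. By \eqref{eq:moments}, $\mathcal V\le2m\bar\tau$, and therefore
\begin{equation}\label{eq:main}
R_K\le C_1\big(B\sqrt{mSA\bar\tau}\,\ell^{5/2}+mBHSA\,\ell^2\big).
\end{equation}
Lemma~\ref{lem:gaps} also gives $\bar\tau\le KH+R_K/\cmin$. Inserting \eqref{eq:main} and using $ab\le(a^2+b^2)/2$, we get
\begin{equation}\label{eq:tau}
\bar\tau\le2KH+C_2\,mH^2SA\,\ell^5 .
\end{equation}
Since $\ell^5\le C\sqrt{HSA\bar\tau}$, inequality \eqref{eq:tau} bounds $\bar\tau$ by a fixed polynomial in $mHSAK$. Hence $\ell\le C_3L$. Substituting this and \eqref{eq:tau} in \eqref{eq:main} proves the theorem.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

In the range of Theorem~\ref{thm:lower}, the minimax regret of SSP with branching is $B\sqrt{mHSAK}+mBHSA$ up to logarithmic factors. An index policy attains it without knowing any of the scales involved. We have not determined the powers of the logarithm, or the rate for fewer than $8mH$ episodes. When costs may vanish, our bound needs a tuned perturbation. Finally, the bound does not improve when branching is rare, and for $m=1$ its leading term exceeds that of \cite{tarbouriech} by a factor of about $\sqrt H$. A bound that adapts to the amount of branching remains open.

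\begin{thebibliography}{99}

\bibitem{scavuzzo}
L.~Scavuzzo, F.~Y. Chen, D.~Ch\'etelat, M.~Gasse, A.~Lodi, N.~Yorke-Smith, and K.~Aardal.
Learning to branch with tree MDPs. In \emph{NeurIPS}, 2022.

\bibitem{pliska}
S.~R. Pliska. Optimization of multitype branching processes. \emph{Management Science}, 23(2), 1976.

\bibitem{hahn21}
E.~M. Hahn, M.~Perez, S.~Schewe, F.~Somenzi, A.~Trivedi, and D.~Wojtczak.
Model-free reinforcement learning for branching Markov decision processes. In \emph{CAV}, 2021.

\bibitem{rosenberg}
A.~Rosenberg, A.~Cohen, Y.~Mansour, and H.~Kaplan.
Near-optimal regret bounds for stochastic shortest path. In \emph{ICML}, 2020. arXiv:2002.09869.

\bibitem{cohen}
A.~Cohen, Y.~Efroni, Y.~Mansour, and A.~Rosenberg.
Minimax regret for stochastic shortest path. In \emph{NeurIPS}, 2021. arXiv:2103.13056.

\bibitem{tarbouriech}
J.~Tarbouriech, R.~Zhou, S.~S. Du, M.~Pirotta, M.~Valko, and A.~Lazaric.
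Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. In \emph{NeurIPS}, 2021. arXiv:2104.11186.

\bibitem{hahn22}
E.~M. Hahn, M.~Perez, S.~Schewe, F.~Somenzi, A.~Trivedi, and D.~Wojtczak.
Recursive reinforcement learning. In \emph{NeurIPS}, 2022.

\bibitem{du}
Y.~Du and W.~Chen. Branching reinforcement learning. In \emph{ICML}, 2022.

\bibitem{jouini}
W.~Jouini and C.~Moy. UCB algorithm for exponential distributions. arXiv preprint, 2012.

\bibitem{honda}
J.~Honda and A.~Takemura.
Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem{neely}
M.~J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{zinkevich}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

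\bibitem{zhang}
Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du.
Settling the sample complexity of online reinforcement learning. In \emph{COLT}, 2024.

\bibitem{shah}
N.~B. Shah, S.~Balakrishnan, A.~Guntuboyina, and M.~J. Wainwright.
Stochastically transitive models for pairwise comparisons: Statistical and computational issues. \emph{IEEE Transactions on Information Theory}, 63(2), 2017.

\bibitem{efroni}
Y.~Efroni, N.~Merlis, M.~Ghavamzadeh, and S.~Mannor.
Tight regret bounds for model-based reinforcement learning with greedy policies. In \emph{NeurIPS}, 2019.

\bibitem{maurer}
A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics}, 4(1), 2003.

\bibitem{cover}
T.~M. Cover and E.~Ordentlich. Universal portfolios with side information. \emph{IEEE Transactions on Information Theory}, 42(2), 1996.

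\bibitem{agrawal}
S.~Agrawal, W.~M. Koolen, and S.~Juneja.
Optimal best-arm identification methods for tail-risk measures. In \emph{NeurIPS}, 2021.

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\end{thebibliography}

\section{Appendix}

\subsection{Deviation inequalities for nonnegative variables}

\begin{fact}[Lower tail \cite{maurer}]\label{fact}
If $X_1,\dots,X_n$ are independent, nonnegative and square integrable, then for every $z>0$,
\[
\P\Big(\sum_i(\E X_i-X_i)>\Big(2z\sum_i\E X_i^2\Big)^{1/2}\Big)\le e^{-z}.
\]
\end{fact}

This follows from Chernoff's method and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$. In the next lemma, a bar over an expression in $x$ denotes its average over the $n$ coordinates. Part (iii) is known. Its proof is the universal portfolio bound of \cite{cover}, used as in \cite{agrawal}.

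\begin{lemma}[Properties of the index]\label{lem:index}
\mbox{}
\begin{enumerate}
\item[(i)] $F_\iota$ is nondecreasing in each coordinate, and $0\le F_\iota(x)\le\overline x$.
\item[(ii)] $F_\iota(x)\ge\overline x-\big(2\iota\,\overline{x^2}/n\big)^{1/2}$.
\item[(iii)] If the $x_i$ are i.i.d.\ with mean $\mu\in(0,\infty)$, then $\P(F_\iota(x)>\mu)\le(n+1)e^{-\iota}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Monotonicity is clear from \eqref{eq:F}. The lower bound follows by letting $\theta\to0$. The upper bound holds because a geometric mean is at most the arithmetic mean.

(ii) Use $e^z-1\ge z$, and then $\ln(1+z)\ge z-z^2/2$ for $z\ge0$. The expression in \eqref{eq:F} equals
\[
\theta\Big[\exp\Big(\overline{\ln(1+x/\theta)}-\frac\iota n\Big)-1\Big]
\ge\overline x-\frac{\overline{x^2}}{2\theta}-\frac{\theta\iota}{n}.
\]
Take the supremum over $\theta$.

(iii) For $\lambda\in[0,1]$ let $f(\lambda)=\prod_i(1-\lambda+\lambda x_i/\mu)$. Expanding gives $f(\lambda)=\sum_{k=0}^nb_k\binom nk\lambda^k(1-\lambda)^{n-k}$ with all $b_k\ge0$. So $\max f\le\sum_kb_k=(n+1)\int_0^1f$. If $F_\iota(x)>\mu$, then $f(\mu/(\mu+\theta))>e^\iota$ for some $\theta>0$. Since $\E\int_0^1f=1$, Markov's inequality gives the claim.
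\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:gaps}}
\label{app:gaps}

Every cost has conditional mean at least $\cmin$. This proves the first inequality, and shows that $R_K=\infty$ if $\E\tau=\infty$. The quantity
\[
U=KV^*(s_0)+\sum_{t\le T}g_t\cdot V^*
\]
is the sum of $V^*$ over the tasks pending after step $T$ and the roots of the episodes not yet begun. So $U\ge0$, and $U=0$ if $T=\tau$. The variable $c_t+g_t\cdot V^*$ has conditional mean $\gamma_t$ and a uniformly bounded conditional absolute mean. As $\E T<\infty$, it follows that
\[
\E\sum_{t\le T}\gamma_t=\E\sum_{t\le T}c_t+\E U-KV^*(s_0).
\]
This proves the other claims.

\subsection{Proof of Lemma~\ref{lem:fail}}
\label{app:fail}

Fix $n\in\mathcal N_j$ and write $\iota=\iota_j$. By Lemma~\ref{lem:index}(iii), a given pair causes a failure by excess with probability at most $2^je^{-\iota}$. By Fact~\ref{fact} and $\E c^2\le B^2$, it violates \eqref{eq:cost} with probability at most $e^{-\iota}$.

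For \eqref{eq:floor}, let $x_i=\min\{c_{p,i},B\}$ and $\mu=\E x_i$. Since $(c-B)_+\le c^2/(4B)$, condition \eqref{eq:moments} gives $\mu\ge3\bar c_p/4$. Note that $x_i^2\le Bx_i$ and that $\sqrt{2ab}\le a/2+b$. By Fact~\ref{fact}, with probability at least $1-e^{-\iota}$ we have $\overline x\ge\mu/2-B\iota/n$. On this event, Lemma~\ref{lem:index} gives
\[
F_\iota\big((c_{p,i})_{i\le n}\big)\ge F_\iota(x)\ge\frac{\overline x}{2}-\frac{B\iota}{n}
\ge\frac{3\cmin}{16}-\frac{3B\iota}{2n}.
\]
The right side is at least $\cmin/8$ when $n\ge24H\iota$.

The sets of a chain are initial segments of one ordering of $\cS$. The number of chains is therefore at most
\[
S!\,(S+1)^{SA}\le(S+1)^{2SA}\le e^{2SA\iota}.
\]
For a fixed chain, apply Fact~\ref{fact} with $z=3SA\iota$ to the independent variables $Z_{p,i}(D_p)$, for all $p$ and all $i\le n$. Their second moments are at most $\nu_p$, and vanish if $D_p=\emptyset$. So the probability that some chain violates \eqref{eq:chain} is at most $e^{-SA\iota}\le e^{-\iota}$.

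Summing over the pairs and the $j$ values of $n$, phase $j$ fails with probability at most $j(2^j+3)e^{-4j}\le4^{-j}$.

A phase starts with $V_t=0$. Suppose that it is good and that $V_t\le V^*$. By monotonicity of $F_\iota$, every pair has $I_t(p)\le\bar c_p+M_p\cdot V^*$. By \eqref{eq:bellman} and the choice of $a_t$, we get $I_t(p_t)\le V^*(s_t)$. So $V_t+\delta_te_{s_t}\le V^*$. Both remaining claims follow by induction.

\subsection{Proof of Lemma~\ref{lem:counters}}
\label{app:counters}

With $\|\cdot\|$ the Euclidean norm, let
\[
\psi(q,u,\kappa)=\frac{\|q-\kappa u\|^2}{2\kappa}=\frac{\|q\|^2}{2\kappa}-q\cdot u+\frac\kappa2\|u\|^2 .
\]
Put $\psi_t=\psi(q_t,u_t,\kappa_t)$, where in this proof we set $u_{T+1}=u_T$. Clipping is the projection onto a box that contains $\kappa_{t+1}u_t$. Also $\|g_t\|^2\le1+|Z_t|^2=\Theta_{t+1}-\Theta_t$. Hence
\[
\psi(q_{t+1},u_t,\kappa_{t+1})\le\psi(q_t,u_t,\kappa_{t+1})+g_t\cdot\Big(\frac{q_t}{\kappa_{t+1}}-u_t\Big)+\frac{\Theta_{t+1}-\Theta_t}{2\kappa_{t+1}} .
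\]
For $u\in[0,1]^{\cS}$ we have $\partial\psi/\partial\kappa\le S/2$. If moreover $q\in[0,\kappa]^{\cS}$, then $|\partial\psi/\partial u(s)|\le\kappa$. It follows that
\[
g_t\cdot\Big(u_t-\frac{q_t}{\kappa_{t+1}}\Big)\le\psi_t-\psi_{t+1}+\frac S2(\kappa_{t+1}-\kappa_t)+\kappa_{t+1}\|u_{t+1}-u_t\|_1+\frac{\Theta_{t+1}-\Theta_t}{2\kappa_{t+1}} .
\]
We sum this over $t\le T$. We have $\psi_1\le S\kappa_1/2$ and $\psi_{T+1}\ge0$. The vector $u_t$ is nonincreasing within each phase, so $\sum_{t\le T}\|u_{t+1}-u_t\|_1\le2SJ$. The last term is at most $\sqrt{S\Theta_{t+1}}-\sqrt{S\Theta_t}$. Since $S\kappa_{T+1}=\sqrt{S\Theta_{T+1}}$, the sum is at most $(2J+3/2)\sqrt{S\Theta_{T+1}}$.

It remains to replace $q_t/\kappa_{t+1}$ by $y_t$. As $-g_t\cdot q_t\le q_t(s_t)\le\kappa_t$,
\[
g_t\cdot\Big(\frac{q_t}{\kappa_{t+1}}-y_t\Big)\le1-\frac{\kappa_t}{\kappa_{t+1}}\le\ln\frac{\kappa_{t+1}}{\kappa_t}.
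\]
These bounds sum to $\frac12\ln\Theta_{T+1}\le\frac12\sqrt{S\Theta_{T+1}}$, which completes the proof.

\subsection{Proof of Lemma~\ref{lem:levels}}
\label{app:levels}

Fix $n\in\mathcal N_j$, and let $\mathcal T_n$ consist of the steps $t\in\mathcal T$ with $n_t=n$ and $\xi_t(x)>0$. A pair has sample size $n$ only while its number of earlier uses lies in $[n,2n)$. So each pair occurs at most $n$ times in $\mathcal T_n$.

For $1\le i\le n$, let $D_p^i=D_t(x)$ if $t$ is the $i$-th occurrence of $p$ in $\mathcal T_n$. Let $D_p^i=\emptyset$ if there is no such occurrence. The estimates $V_t$ are nondecreasing during the phase, so the sets $D_t(x)$ are nested. Thus $(D_p^i)_p$ is a chain for every $i$. By \eqref{eq:chain} and the Cauchy--Schwarz inequality,
\[
\sum_{t\in\mathcal T_n}\xi_t(x)=\sum_{i=1}^n\sum_p(M_p-\hat M_{p,n})(D_p^i)
\le\sum_{i=1}^n\Big(\frac{6SA\iota_j}{n}\sum_{p:D_p^i\ne\emptyset}\nu_p\Big)^{1/2}
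\le\Big(6SA\iota_j\sum_{t\in\mathcal T_n}\nu_{p_t}\Big)^{1/2}.
\]
Sum over the $j$ values of $n$ and apply the Cauchy--Schwarz inequality again.

\subsection{Proof of Lemma~\ref{lem:remainder}}
\label{app:remainder}

Write $\wedge$ for the coordinatewise minimum. Since $V^*-Bu_t=V_t\wedge V^*$, equation \eqref{eq:split} reads
\begin{equation}\label{eq:rho}
\rho_t=\bar c_{p_t}+\bar g_t\cdot(V_t\wedge V^*)+B\,\bar g_t\cdot y_t .
\end{equation}
The three terms are at most $B$, $mB$ and $mB$. So $\rho_t\le3mB$.

\emph{Irregular steps.} Fix a good phase $j$. Call one of its steps \emph{regular} if $n_t\ge24H\iota_j$ and $V_t(s_t)\ge\cmin/8$. The first condition fails at most $48H\iota_j+1$ times for each pair. If it holds, then $I_t(p_t)\ge\cmin/8$ by \eqref{eq:floor} and monotonicity. The estimate of type $s_t$ is then at least $\cmin/8$ for the rest of the phase. So at most $S$ steps fail the second condition alone. The phase thus has at most $50HSA\iota_j$ irregular steps, and they contribute at most $150\,mBHSA\iota_j$.

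\emph{One regular step.} Write $M=M_{p_t}$ and $\hat M=\hat M_{p_t,n_t}$, and put
\[
\beta_t=\frac1{n_t}\Big(2\iota_j\sum_{i\le n_t}(c_{p_t,i}+B|Z_{p_t,i}|)^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:fail}, $V_t\le V^*\le B$. The definition of $\delta_t$ and Lemma~\ref{lem:index}(ii) give
\[
V_t(s_t)+\delta_t\ge I_t(p_t)\ge\hat c_{p_t,n_t}+\hat M\cdot V_t-\beta_t .
\]
Also $(M-\hat M)\cdot V_t=\int_0^B\xi_t(x)\,dx$. Together with \eqref{eq:cost}, this bounds the first two terms of \eqref{eq:rho}:
\begin{equation}\label{eq:first}
\bar c_{p_t}+\bar g_t\cdot V_t\le B\sqrt{2\iota_j/n_t}+\beta_t+\delta_t+\int_0^B\xi_t(x)_+\,dx .
\end{equation}

For the third term we claim that
\begin{equation}\label{eq:second}
B\,\bar g_t\cdot y_t\le\beta_t+8H\delta_t+\int_0^B\min\{8H,B/x\}\,\xi_t(x)_+\,dx .
\end{equation}
This is clear if $q_t=0$. Otherwise $0<y_t(s_t)\le1$, and we put $r=V_t(s_t)/y_t(s_t)\ge\cmin/8$. The ratio rule gives $ry_t\le V_t$. Since $y_t\le1$, it follows that $ry_t\le V_t\wedge r$. Therefore
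\[
r\,\bar g_t\cdot y_t\le M\cdot(V_t\wedge r)-V_t(s_t).
\]
We now apply the index at the scale $r$, which may be much smaller than $B$. Every outcome satisfies $Z\cdot(V_t\wedge r)\le(r/B)(c+B|Z|)$. So parts (i) and (ii) of Lemma~\ref{lem:index} give
\[
V_t(s_t)+\delta_t\ge F_{\iota_j}\big((Z_{p_t,i}\cdot(V_t\wedge r))_{i\le n_t}\big)\ge\hat M\cdot(V_t\wedge r)-\frac rB\,\beta_t .
\]
The error term is proportional to $r$, so it stays small when we divide by $r$. The last two displays yield
\[
B\,\bar g_t\cdot y_t\le\beta_t+\frac Br\,\delta_t+\frac Br\int_0^{\min\{r,B\}}\xi_t(x)\,dx .
\]
We have $B/r\le8H$, and $B/r\le B/x$ for $x\le r$. This proves \eqref{eq:second}.

\emph{Summation.} We add \eqref{eq:first} and \eqref{eq:second} over the regular steps $t\le T$ of all good phases. By Lemma~\ref{lem:fail}, the terms in $\delta_t$ total at most $9HSBJ$. With the irregular steps, this accounts for the first term in the lemma.

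Let $W_p$ be the part of $W$ that comes from the steps with $p_t=p$. A pair $p$ is used at most $n$ times with sample size $n$, and then $\beta_t\le\sqrt{2\iota_JW_p}/n$. There are at most $J$ positive sample sizes. Hence
\[
\sum_t2\beta_t\le2J\sum_p\sqrt{2\iota_JW_p}\le2J\sqrt{2SA\iota_JW}.
\]
The same argument gives $\sum_tB\sqrt{2\iota_J/n_t}\le JB\sqrt{2SA\iota_JT}$. Finally, Lemma~\ref{lem:levels} and the Cauchy--Schwarz inequality over the phases show that, for every $x$,
\[
\sum_t\xi_t(x)_+\le J\Big(6SA\iota_J\sum_{t\le T}\nu_{p_t}\Big)^{1/2}.
\]
Since $\int_0^B(1+\min\{8H,B/x\})\,dx=B(2+\ln(8H))$, the lemma follows.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We embed a bandit problem in the branching process and use the change of measure of \cite{auer}.

\emph{The problems.} Every step costs $\cmin=B/H$. Arrange $2^d-1$ of the types as a complete binary tree with $d$ levels and root $s_0$. The remaining types have no subtasks. At an internal node, action~1 produces one task of the left child type, and every other action produces one of the right child type.

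Call a pair at a leaf an \emph{arm}, and call its execution a \emph{pull}. There are $G=2^{d-1}A\ge SA/4\ge8$ arms. An arm of mean $\mu$ produces $m$ tasks of type $s_0$ with probability $\mu/m$, and none otherwise. Put
\[
h=\frac H{2d}\ge4,\qquad
\varepsilon=\min\Big\{\frac2h,\sqrt{\frac{Gm}{16Kh}}\Big\},\qquad
T=\Big\lfloor\frac{Gm}{32\varepsilon^2}\Big\rfloor .
\]
Then $K\ge16mh$. Also $Gm/(32\varepsilon^2)\ge2$, so $T\ge Gm/(64\varepsilon^2)$.

In problem $i$, arm $i$ has mean $\mu_*=1-1/h$, and all other arms have mean $\mu_0=\mu_*+\varepsilon\le1+1/h$. The policy that routes tasks of type $s_0$ to arm $i$ costs $d\cmin h=B/2$ from $s_0$. From any other type it costs at most $d\cmin+\mu_0B/2\le B$. So Assumption~\ref{ass} holds. Let $\P_i$ be the law of the interaction in problem $i$. Let $\P_0$ be its law when all arms have mean $\mu_0$.

\emph{Regret and wrong pulls.} Let $X_l\in\{0,m\}$ be the result of pull $l$. The total number $\tau'$ of pulls is the first $n$ at which $K+\sum_{l\le n}(X_l-1)$ is zero. Let $Y_i$ count the pulls of arms other than $i$. We may assume that $\E_i\tau'<\infty$, since otherwise the regret is infinite. Optional stopping gives $K=\E_i\tau'/h-\varepsilon\E_iY_i$. The total cost is $d\cmin\tau'$. So in problem $i$,
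\begin{equation}\label{eq:wrong}
R_K\ge\tfrac12B\varepsilon\,\E_iY_i .
\end{equation}

\emph{The process lasts.} Under $\P_0$ the $X_l$ are i.i.d., with mean $\mu_0$ and second moment $m\mu_0\le2m$. We show that $\P_0(\tau'\ge T)\ge3/4$.

If $\varepsilon<2/h$, then $T\le Kh/2$. To reach zero within $T$ pulls, the sums $\sum_{l\le n}(X_l-\mu_0)$ must fall to $-K/2$. By Kolmogorov's inequality, this has probability at most $8mT/K^2\le4mh/K\le1/4$.

If $\varepsilon=2/h$, put $\theta=1/(mh)$. Then
\[
\E_0e^{-\theta(X_l-1)}\le\exp\big(\theta-\theta\mu_0+\theta^2m\big)=1 .
\]
By the maximal inequality for nonnegative supermartingales, $\P_0(\tau'<\infty)\le e^{-\theta K}\le e^{-16}$.

\emph{Change of measure.} Let $N_i$ count the pulls of arm $i$ among the first $\min\{T,\tau'\}$ pulls. Choose $i$ with $\E_0N_i\le T/G$. The event $E=\{\tau'\ge T,\ N_i\le T/2\}$ has $\P_0(E)\ge3/4-2/G\ge1/2$.

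The divergence from a Bernoulli law of mean $a$ to one of mean $b$ is at most $(a-b)^2/(b(1-b))$. Here $b=\mu_*/m$ lies in $[1/(2m),1/2]$. By the chain rule, the divergence from $\P_0$ to $\P_i$ over these pulls is at most
\[
\frac TG\cdot\frac{4\varepsilon^2}{m}\le\frac18 .
\]
Pinsker's inequality gives $\P_i(E)\ge1/4$, and so $\E_iY_i\ge T/8$. By \eqref{eq:wrong},
\[
R_K\ge\frac{B\varepsilon T}{16}\ge\frac{BGm}{1024\,\varepsilon}
=\frac B{1024}\max\Big\{\frac{Gmh}{2},\,4\sqrt{GmKh}\Big\}.
\]
Substituting $G\ge SA/4$ and $h=H/(2d)$ proves the theorem.

\subsection{Proof of Corollary~\ref{cor}}
\label{app:cor}

With the perturbed costs, $\pi$ has value at most $V^\pi+\eta H\le2B$. Since $\eta\le B$, we also have $\E(c+\eta)^2\le3B(\bar c_p+\eta)$. So Assumption~\ref{ass} holds with $\eta$, $3B$ and $3B/\eta$ in place of $\cmin$, $B$ and $H$. The last of these is at most $3HK$, so the logarithm $L$ changes by at most a constant factor.

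Let $R'$ be the regret in the perturbed problem. Inequality \eqref{eq:main}, together with $ab\le a^2+b^2/4$, gives
\[
R'\le\eta\bar\tau+C\,mB^2SA\,L^5/\eta .
\]
On the other hand,
\[
\E\sum_{t\le\tau}c_t+\eta\bar\tau\le R'+KV^\pi(s_0)+\eta HK .
\]
The finite term $\eta\bar\tau$ cancels. The choice of $\eta$ gives $\eta HK\le B\sqrt{mHSAK}$ and $mB^2SA/\eta\le mBHSA+B\sqrt{mHSAK}$, which proves the claim.

\subsection{Proof of Proposition~\ref{prop:bfs}}
\label{app:bfs}

Let $k=\lfloor(S-1)/4\rfloor$, and draw $\sigma_1,\dots,\sigma_k$ independently and uniformly from $\{1,2\}$. For each $i\le k$ we use four types $U_i$, $Q_{i,1}$, $Q_{i,2}$ and $P_i$. There is one more type $U_{k+1}$, and $s_0=U_1$.

For $i\le k$, action $a$ at $U_i$ produces one task of type $Q_{i,a}$. At the other types the action has no effect. The type $Q_{i,\sigma_i}$ has no subtasks, and $Q_{i,3-\sigma_i}$ has two of type $P_i$. The type $P_i$ has two subtasks of type $U_{i+1}$. The type $U_{k+1}$ and any unused types have none. With unit costs, $V^*(U_i)\le2$, $V^*(P_i)\le5$ and $V^*(Q_{i,a})\le11$.

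In the first episode, a breadth-first learner executes every task of type $U_i$ before it sees anything that depends on $\sigma_i$. Each such task therefore leads, with probability $1/2$, to four tasks of type $U_{i+1}$. The expected number of tasks of type $U_{k+1}$ is thus $2^k$. Every later episode costs at least $V^*(s_0)=2$. So the average of $R_K$ over $\sigma_1,\dots,\sigma_k$ is at least $2^k-2$, and some choice of these values attains the bound.

\end{document}
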